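# Simplifying Arbitrary Observation Models to Polynomial-Size Tables in POMDPs with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in partially observable Markov decision processes (POMDPs) with rich sensors is limited by the cost of the observation model. Existing guarantees bound the loss of a given simplified model, and leave open whether a good one exists. We consider POMDPs with finitely many actions, horizon $L$, bounded rewards, and transition densities at most $B$ times a fixed proposal. We show that every observation model can then be replaced by a random finite table, sampled offline using the inverse model of states given observations. For a fixed number of actions and fixed confidence, $O(B^3L^2/\varepsilon^4)$ entries per time step preserve the optimal action values of any fixed task to within an $\varepsilon$ fraction of the value range. This size does not depend on the dimension, smoothness or informativeness of the sensor. We prove that it is optimal in the worst case among task-independent tables, for possibly time-varying tasks with $B\ge18$, $L\ge2$ and $\varepsilon\le c/\sqrt B$, where $c$ is an absolute constant. A learned inverse model suffices if its excess log loss is $O(\varepsilon^2/(BL))$. Finally, with exact inverse samples and a polynomially larger table, we obtain a near-optimal agent that never evaluates an observation likelihood.

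## 1 Introduction

A robot that plans under partial observability must reason about observations it has not yet received. Continuous solvers such as POMCPOW and PFT-DPW (Sunberg and Kochenderfer 2018) do so by generating observations and evaluating their likelihoods throughout a search tree. When observations are images and the model is a neural network (Deglurkar et al. 2023), these calls are expensive.

Lev-Yehudi, Barenboim and Indelman (2024) proposed to plan with a cheaper model, and to certify the result from offline calls to the original one. They bound the loss by the total variation distance between the two models. They estimate this bound by reweighting states drawn from a proposal $Q_0$, under a bound $B$ on the ratio of the transition density to $Q_0$. They also ask how accurate an observation model has to be for a prescribed planning performance.

Their guarantee is useful when a model exists that is both cheap and close to the original. We ask whether every sensor has an adequate simplification, and how small it can be. The constant $B$, which involves only the dynamics and the proposal, turns out to settle both questions. The simplified model is a list of $N$ sampled observations, each stored as $M$ states that could have produced it. This model need not be close to the original, yet it has nearly the same optimal values.

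### Contribution

Throughout, actions and horizon are finite, rewards are bounded, and the density ratio is at most $B$. Errors are fractions of the value range.

- We prove that $N=O(B(L\log|\mathcal A|+\log(1/\delta))/\varepsilon^2)$ and $M=O(B^2L\log|\mathcal A|/\varepsilon^2)$ per time step suffice for every sensor. The table is built without knowing the task, and is $\varepsilon$-accurate for each task with probability $1-\delta$ (Theorem 1).
- We show that building the table with a learned inverse model of excess log loss $\eta$ adds an error $O(\sqrt{BL\eta})$, and that this order is attained (Corollary 1).
- We prove that for one simple sensor, every task-independent table needs $\Omega(B^3L^2/\varepsilon^4)$ entries at some time step, provided $B\ge18$, $L\ge2$ and $\varepsilon\le c/\sqrt B$. For a fixed number of actions this matches $NM$ up to a constant (Theorem 2).
- We give a closed-loop guarantee for an agent that accesses the sensor model only through $M$ inverse samples per real observation (Theorem 3).

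### Related Work

**Simplified Observation Models.** The closest work is that of Lev-Yehudi, Barenboim and Indelman (2024), from which we take the offline proposal and the density ratio. Pariente and Indelman (2026) extend their bounds to risk-averse objectives. Kong and Indelman (2024) bound values by switching parts of the tree to an alternative observation space. Hoey and Poupart (2005) group sampled observations within each backup, using the current value function. These works do not bound the size of an adequate model uniformly over sensors.

**Guarantees for Continuous Observations.** The particle bounds of Lim et al. (2023) depend on a Rényi divergence of whole trajectories, which can be exponential in the horizon or infinite. Quantization bounds require regularity of the observation model (Kara, Bayraktar and Yüksel 2024; Kong and Indelman 2026). Tan and Xu (2026) assume mixing dynamics and likelihoods bounded above and below. We use none of these conditions. In exchange, we need the bound $B$ and samples from the inverse model.

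**Sampled Finite Models.** Random grids for fully observed problems are due to Rust (1997) and Broadie and Glasserman (2004). Krishnamurthy, Li and Sekhari (2025) show that MDPs with a bounded density ratio have small sampled emulators for a finite policy class. These results do not apply directly to the belief MDP, whose transition laws can be mutually singular even when $B$ is small. Drawing particles from the observation is the idea of dual Monte Carlo localization (Thrun, Fox and Burgard 2000) and independent particle filters (Lin et al. 2005).

Our proofs adapt three known devices: planting a true sample among particles (Andrieu, Doucet and Holenstein 2010), bounding selection bias by information (Russo and Zou 2016; Bu, Zou and Veeravalli 2020), and deriving concentration by conditioning on a bad event (Marton 1986).

## 2 Preliminaries

The state and observation spaces $\mathcal X,\mathcal Z$ are standard Borel, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. The initial state is $x_0\sim b_0$. For $t=1,\dots,L$, the state moves to $x_t\sim p_{T,t}(\cdot\mid x_{t-1},a_{t-1})$ and the agent observes $z_t\sim p_Z(\cdot\mid x_t)$. The sensor $p_Z$ is any Markov kernel, and need not have a density.

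At times $t=0,\dots,L$ the agent chooses $a_t$ from its past actions and observations, and earns $r_t(x_t,a_t)\in[0,R_t^{\max}]$. Any discount is absorbed into $r_t$, and $V_{\max}\triangleq\sum_tR_t^{\max}$. We call the transitions, rewards and initial belief a *task*. A task and a sensor form a POMDP $\mathbf P$.

We write $V^\pi$ for the value of a policy and $V^*$ for the optimal value. The optimal action value at time $t$ and belief $b$ is $Q_t^*(b,a)$. Deterministic optimal policies exist by backward induction.

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information, and $\mathrm{TV}$ for half the $L^1$ distance. The constants $C$ and $c$ in the theorems are positive and absolute.

## 3 Methodology

### 3.1 Problem Formulation

Fix a proposal distribution $Q_0$ on $\mathcal X$. Bayes' rule defines the observation marginal $p_0$ and the *inverse model* $\rho_z$ through
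$$Q_0(dx)\,p_Z(dz\mid x)=p_0(dz)\,\rho_z(dx).$$
We make two assumptions.

i. The task is *$B$-dominated*: $p_{T,t}(dx'\mid x,a)=w_t(x,a,x')\,Q_0(dx')$ for known functions $0\le w_t\le B$.

ii. We can sample from $p_0$ and from $\rho_z$.

Assumption i does not imply mixing. For example, every task with $n$ states is $n$-dominated under the uniform proposal.

A *table* is a sequence of finitely supported probability measures $\mu_1,\dots,\mu_L$ on $\mathcal X\times\mathbb N$, called layers. A support point $(x,i)$ is an *entry* with state $x$ and *label* $i$. The *size* of the table is the largest number of entries in a layer.

A task and a table define a POMDP $\hat{\mathbf P}$, whose values we mark with hats. From $(x,a)$ at time $t-1$, it moves to the entry $(x',i)$ with probability
$$\frac{w_t(x,a,x')\,\mu_t(x',i)}{S_t(x,a)},\qquad S_t(x,a)\triangleq\sum_{x',i}w_t(x,a,x')\,\mu_t(x',i),\tag{1}$$
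and the agent observes $i$. If $S_t(x,a)=0$, the episode ends. Thus the simplified observation model is $q_Z(i\mid x)=\mu_t(i\mid x)$, and the state space is finite from time 1 on.

The *random $(N,M)$-table* is built independently for each $t$. Draw $z_t^1,\dots,z_t^N\sim p_0$, then draw $x_t^{i1},\dots,x_t^{iM}\sim\rho_{z_t^i}$ independently, and set
$$\mu_t\triangleq\frac1{NM}\sum_{i,j}\delta_{(x_t^{ij},\,i)}.$$
The observations themselves can then be discarded. Our bounds use the two rates
$$\varepsilon_N(\delta)\triangleq\sqrt{\frac{B\,(L\log|\mathcal A|+\log(1/\delta))}{N}},\qquad \varepsilon_M\triangleq B\sqrt{\frac{L\log|\mathcal A|}{M}}.$$

### 3.2 Bound for Planners with Side Information

The planner knows the whole table and can exploit its sampling errors. We treat this knowledge as side information, and charge it only for what it reveals about the current state.

Consider a POMDP with joint state and observation kernels $\mathcal K_t(dx',do\mid x,a)$. Let $\Sigma$ be the law of any process $(X_t,O_t,U_t,A_t)$ with $X_0\sim b_0$ and a fixed first action $A_0$. Put $G_0=A_0$ and $G_t=(G_{t-1},O_t,U_t,A_t)$. Any kernels $\kappa_t(dU_t,dA_t\mid G_{t-1},O_t)$ define a randomized policy $\kappa$ for the POMDP, in which $U_t$ is private memory. Define
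$$e_t\triangleq\mathbb E_\Sigma\,\mathrm{KL}\big(\Sigma(X_t,O_t\mid X_{t-1},G_{t-1})\,\|\,\mathcal K_t(\cdot\mid X_{t-1},A_{t-1})\big),$$
$$\ell_t\triangleq\mathbb E_\Sigma\,\mathrm{KL}\big(\Sigma(U_t,A_t\mid X_t,O_t,G_{t-1})\,\|\,\kappa_t(\cdot\mid G_{t-1},O_t)\big).$$

**Lemma 1.** *The expected return under $\Sigma$ differs from the value of $\kappa$ by at most*
$$V_{\max}\sqrt{\tfrac12\textstyle\sum_{t=1}^L(e_t+\ell_t)}.$$

All proofs appear in the appendix.

### 3.3 Comparison with a Lineup Sensor

We connect $\mathbf P$ to the table through an intermediate POMDP $\mathbf P_M$, whose values carry the subscript $M$. It has the same task, but the agent observes a *lineup* $y=(z,x^1,\dots,x^M)$. Here $z$ is the original observation, the true state occupies a uniformly random position, and the other positions hold independent decoys from $\rho_z$.

Let $\nu(dy)\triangleq p_0(dz)\prod_j\rho_z(dx^j)$. The joint kernel of $\mathbf P_M$ is
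$$\mathcal K_t(dx',dy\mid x,a)=\nu(dy)\,\frac1M\sum_{j}w_t(x,a,x^j)\,\delta_{x^j}(dx').\tag{2}$$
For a policy $\pi$ of $\mathbf P_M$, let $\pi^\circ$ be the policy of $\mathbf P$ that draws all $M$ states from $\rho_{z_t}$ and passes the resulting lineup to $\pi$.

**Lemma 2.** *For every sensor, $B$-dominated task and deterministic policy $\pi$ of $\mathbf P_M$,*
$$|V_M^\pi-V^{\pi^\circ}|\le2V_{\max}\varepsilon_M.$$
*Consequently, $0\le Q^*_{M,0}(b_0,a)-Q_0^*(b_0,a)\le2V_{\max}\varepsilon_M$.*

A lineup narrows a continuous state down to $M$ candidates, so it can carry infinite information about that state. Little of it is usable. An action conveys at most $\log|\mathcal A|$ nats about the lineup, and a dominated transition removes almost all the information that the lineup adds.

## 4 Convergence Guarantees

Each layer of the random table consists of $N$ independent samples from $\nu$. Hence (1) is a self-normalized empirical version of (2).

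**Lemma 3.** *For every sensor, $B$-dominated task and $\delta\in(0,1)$, with probability at least $1-\delta$ over the random $(N,M)$-table,*
$$\max_a|\hat Q_0^*(b_0,a)-Q^*_{M,0}(b_0,a)|\le CV_{\max}\,\varepsilon_N(\delta).$$

The two comparisons give the main result.

**Theorem 1 (Simplification of Arbitrary Sensors).** *For every sensor, $B$-dominated task and $\delta\in(0,1)$, with probability at least $1-\delta$ over the random $(N,M)$-table,*
$$\max_a|\hat Q_0^*(b_0,a)-Q_0^*(b_0,a)|\le CV_{\max}\big(\varepsilon_N(\delta)+\varepsilon_M\big).$$
*In particular, for $\varepsilon\in(0,1)$, a random table of size $O(B^3L^2\log^2|\mathcal A|/\varepsilon^4)$ satisfies $\mathbb E|\hat V^*-V^*|\le\varepsilon V_{\max}$ for every $B$-dominated task.*

By a union bound, one table serves $J$ prespecified tasks if $\delta$ is replaced by $\delta/J$. If $Q_0$ has no atoms, no table serves all tasks at once, since a task could reward exactly the states in the table. Theorem 1 therefore cannot follow from a task-independent distance between the two models.

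Now suppose that the inverse model is learned. For an estimate $\tilde\rho$, the excess log loss of predicting $x$ from $z$ is
$$\eta\triangleq\int\mathrm{KL}(\rho_z\|\tilde\rho_z)\,p_0(dz).$$

**Corollary 1.** *If the table uses observations from $p_0$ and states from $\tilde\rho$, the probability bound of Theorem 1 holds with right-hand side*
$$CV_{\max}\big(\varepsilon_N(\delta)+\varepsilon_M+\sqrt{BL\eta}\big).$$
*For all $B\ge4$ and $L\ge1$, there are examples with arbitrarily small $\eta>0$ whose limiting error as $N,M\to\infty$ is at least $0.3V_{\max}\sqrt{BL\eta}$.*

The required accuracy thus concerns a probabilistic state estimator. Given recorded observations from $p_0$, no generative model of images has to be learned.

The size in Theorem 1 cannot be reduced in order by choosing the states, labels or weights more carefully.

**Theorem 2 (Lower Bound on Table Size).** *Let $\mathcal X=[0,1)^2$, let $Q_0$ be uniform, and let the sensor report the first coordinate. Let $|\mathcal A|=2$, $B\ge18$, $L\ge2$ and $0<\varepsilon\le c/\sqrt B$. Consider any distribution over tables of size at most $n$. If $\mathbb E|\hat V^*-V^*|\le\varepsilon V_{\max}$ for every $B$-dominated task of horizon $L$, including time-varying ones, then*
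$$n\ge c\,B^3L^2/\varepsilon^4.$$

Two separate failures produce this product. With fewer than order $BL/\varepsilon^2$ labels, the planner finds apparent profit in fair lotteries. With fewer than order $B^2L/\varepsilon^2$ states per label, it expects to learn a bit that the real sensor never reveals.

If the observation determines the state, then $\mathbf P_1$ is equivalent to $\mathbf P$, and Lemma 3 gives size $O(BL/\varepsilon^2)$ for two actions. The fourth power of $1/\varepsilon$ is therefore a cost of partial observability.

## 5 Implementation

### 5.1 Closed-Loop Agent

The agent draws one table offline and sets $\bar b_0=b_0$. At time $t$ it plays an action maximizing $\hat Q_t^*(\bar b_t,\cdot)$, with a fixed rule for ties. On receiving $z_{t+1}$, it draws $x^1,\dots,x^M\sim\rho_{z_{t+1}}$. The belief $\bar b_{t+1}$ gives $x^j$ a weight proportional to
$$\int w_{t+1}(x,a_t,x^j)\,\bar b_t(dx),\tag{3}$$
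with equal weights if all of these vanish. The real observation is never matched to a label of the table.

**Theorem 3.** *For every sensor and $B$-dominated task, the expected return of this agent in $\mathbf P$, averaged over the table, is at least*
$$V^*-CV_{\max}\left(L\sqrt{BL\log|\mathcal A|/N}+\varepsilon_M\right).$$
*If the agent uses the exact belief in place of $\bar b_t$, the bound holds with $L\varepsilon_M$ in place of $\varepsilon_M$.*

### 5.2 Computational Cost

The offline stage uses $NL$ observations and $NML$ inverse samples. If only a likelihood with a known envelope $p_Z(z\mid x)\le\bar p(z)$ is available, rejection sampling produces each offline inverse sample in at most $\int\bar p(z)\,dz$ evaluations on average. This cost does depend on the sensor.

Planning evaluates only $w_t$ and $r_t$. Expanding one action at a belief with $M$ particles takes $O(NM^2)$ operations. Exact search remains exponential in $L$, and the setting includes finite POMDPs, which are PSPACE-hard to solve (Papadimitriou and Tsitsiklis 1987).

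## 6 Conclusion

When transition densities are bounded relative to a proposal, every observation model has a finite simplification of polynomial size. For a fixed number of actions and the parameter range of Theorem 2, the worst-case size of a task-independent table is $\Theta(B^3L^2/\varepsilon^4)$.

The constant $B$ can be exponential in the state dimension, and is typically infinite for deterministic continuous dynamics. The result is thus best suited to low-dimensional noisy states with complex sensors. Theorem 2 concerns tables, and does not bound arbitrary algorithms. Theorem 3 needs $N$ larger by a factor $L^2$ than Theorem 1, and we do not know whether this is necessary.

## A Proofs

Let $\phi(s)\triangleq s\log s-s+1$. We use four standard facts.

**(F1)** For $s\ge0$, $\phi(s)\le(s-1)^2\le2\max(s,1)\phi(s)$.

**(F2)** Let $\alpha=f\beta$ and $\beta$ be finite measures, with masses $|\alpha|,|\beta|$ and normalizations $\bar\alpha,\bar\beta$. Direct expansion gives
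$$|\alpha|\,\mathrm{KL}(\bar\alpha\|\bar\beta)+|\beta|\,\phi(|\alpha|/|\beta|)=\int\phi(f)\,d\beta.$$

**(F3)** (Chernoff.) Let $\bar g$ be the average of $n$ i.i.d. variables in $[0,b]$ with mean $m>0$. Then $\exp(-nm\phi(s)/b)$ bounds $\mathbb P(\bar g\ge sm)$ for $s\ge1$, and bounds $\mathbb P(\bar g\le sm)$ for $0\le s\le1$. Hence $\Xi=(nm/b)\phi(\bar g/m)$ satisfies $\mathbb P(\Xi>u)\le2e^{-u}$ and $\mathbb Ee^{\Xi/2}\le3$.

**(F4)** For probability measures, $\mathbb E_\Gamma f\le\mathrm{KL}(\Gamma\|\Gamma_0)+\log\mathbb E_{\Gamma_0}e^f$. If $\Gamma_0$ is a product measure, the relative entropies of the marginals sum to at most $\mathrm{KL}(\Gamma\|\Gamma_0)$.

### A.1 Lemma 1

Let $\Pi$ be the law of the POMDP under $\kappa$, and put $d_t=\mathrm{KL}(\Sigma(X_t,G_t)\|\Pi(X_t,G_t))$. Then $d_0=0$.

By the chain rule, the relative entropy of $(X_{t-1},G_{t-1},X_t,O_t)$ is $d_{t-1}+e_t$. Dropping $X_{t-1}$ cannot increase it. Appending $(U_t,A_t)$ then adds $\ell_t$, since their conditional law under $\Pi$ is $\kappa_t$. Thus $d_t\le d_{t-1}+e_t+\ell_t$.

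By Pinsker's inequality, the expected rewards at time $t$ differ by at most $R_t^{\max}\sqrt{d_t/2}$. Summing over $t$ proves the claim. ∎

### A.2 Lemma 2

Let $\Sigma$ be the law of $\mathbf P_M$ under $\pi$, and let $\mathbf x_t$ be the $M$ states in lineup $t$. Apply Lemma 1 with the kernel of $\mathbf P$, with $O_t=Z_t$, and with $U_t=\mathbf x_{t-1}$, where $U_1$ is empty. Each lineup thus enters $G_t$ one step late. We have $e_t=0$.

Put $F_t=(G_{t-1},Z_t,U_t)$. Given $F_t$, the action is a function $A_t=f_t(\mathbf x_t)$. Let $\bar f_t$ be the law of $f_t$ under $\rho_{Z_t}^{\otimes M}$.

Let $\kappa_t$ first draw $\mathbf x_{t-1}$ from $\rho_{Z_{t-1}}^{\otimes M}$ conditioned on $f_{t-1}=A_{t-1}$, and then draw $A_t\sim\bar f_t$. This is $\pi^\circ$, with each action sampled before its lineup. By the chain rule, $\ell_t=\ell_t^U+\ell_t^A$, with one term for each draw.

**Posterior density.** Given $(G_{t-1},U_t)$, the state $X_t$ has a density $h\le B$ relative to $Q_0$. So $Z_t$ has density $\bar h(z)=\int h\,d\rho_z$ relative to $p_0$. Given $F_t$, the state has law $u\rho$, where $\rho=\rho_{Z_t}$ and $u=h/\bar h(Z_t)$. Therefore
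$$u\le\beta\triangleq B/\bar h(Z_t),\qquad\mathbb E\beta\le B.\tag{4}$$

**Information in the action.** Fix $F_t$. Let $P_j(\cdot\mid x)$ be the law of $f_t$ under $\rho^{\otimes M}$ with coordinate $j$ set to $x$. Given $X_t=x$, the action has law $M^{-1}\sum_jP_j(\cdot\mid x)$. By convexity, its expected relative entropy from $\bar f_t$ is at most
$$\frac\beta M\sum_j\int\mathrm{KL}(P_j(\cdot\mid x)\|\bar f_t)\,\rho(dx)=\frac\beta M\sum_jI(x^j;f_t)\le\frac{\beta\log|\mathcal A|}M.$$
The mutual informations are taken under $\rho^{\otimes M}$, and the last step uses independence of the coordinates. By (4), $\ell_t^A\le B\log|\mathcal A|/M$.

**Information after the transition.** Fix $F_t$ with $1\le t<L$, and define
$$\bar g_a(\mathbf x,x')=\frac1M\sum_ju(x^j)\,w_{t+1}(x^j,a,x'),\qquad m_a(x')=\mathbb E_{\rho^{\otimes M}}\bar g_a.$$
The pair $(\mathbf x_t,X_{t+1})$ has density $\bar g_{f_t(\mathbf x)}(\mathbf x,x')$ relative to $\rho^{\otimes M}\otimes Q_0$. The function $m_{f_t(\mathbf x)}(x')$ is also a probability density. Under it, the law of $\mathbf x$ given $(f_t(\mathbf x),x')$ is the one used by $\kappa_{t+1}$.

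Given $X_{t+1}$, the observation $Z_{t+1}$ is independent of $\mathbf x_t$. By the chain rule, the contribution to $\ell_{t+1}^U$ is at most the relative entropy between these two densities. By (F2), this is at most
$$\int\mathbb E_{\rho^{\otimes M}}\max_a\,m_a\,\phi(\bar g_a/m_a)\;Q_0(dx'),$$
where terms with $m_a=0$ vanish.

The summands of $\bar g_a$ lie in $[0,\beta B]$. So each term equals $(\beta B/M)\Xi_a$, with $\Xi_a$ as in (F3). Jensen's inequality gives $\mathbb E\max_a\Xi_a\le2\log(3|\mathcal A|)$. By (4), $\ell_{t+1}^U\le2B^2\log(3|\mathcal A|)/M$.

**Combining the bounds.** We obtain $\sum_t\ell_t\le7\varepsilon_M^2$, and Lemma 1 proves the first claim. For the second, apply it to a policy that is optimal among those starting with $a$. The difference is nonnegative because an agent in $\mathbf P_M$ may ignore the $M$ states. ∎

### A.3 Lemma 3

Put $\delta_0=\delta/(2|\mathcal A|)$, $\Lambda=L\log|\mathcal A|+\log(1/\delta_0)$ and $\tau=B/N$. Then $\tau\Lambda\le3\varepsilon_N(\delta)^2$. We may assume $\tau\Lambda\le1/32$, since otherwise the claim is trivial for $C\ge10$.

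Write the sample as $D=(D_1,\dots,D_L)$, where $D_t=(y_t^1,\dots,y_t^N)\sim\nu^{\otimes N}$. Fix an action $a$ and an event $\mathcal E$ for $D$ of probability at least $\delta_0$. Fix also a deterministic table policy $\pi_D$ that starts with $a$ and depends measurably on $D$.

Define $\Sigma$ by drawing $D$ conditioned on $\mathcal E$ and running $\pi_D$ in $\hat{\mathbf P}$, with one change. If $S_t(X_{t-1},A_{t-1})<1/2$, the process is killed. Its state, label and observation are then $\dagger$ forever, its action is a fixed default, and its reward is zero. Let $I_t$ be the label, and set $O_t=y_t^{I_t}$ and $U_t=(D_t,I_t)$.

We apply Lemma 1 with the kernels $(1-\tau)\mathcal K_t+\tau\delta_\dagger$, where $\mathcal K_t$ is given by (2) and $\dagger$ is absorbing. For $\kappa_t$ we take the conditional law of $(U_t,A_t)$ given $(G_{t-1},O_t)$ under $\Sigma$.

**Conditional independence.** The joint law of $D$ and the trajectory up to time $t$ is a product of two factors. The first is $\mathbb P(dD\mid\mathcal E)$ times the indicators that the actions agree with $\pi_D$, and it does not involve the hidden states. The second is $b_0$ times the transition probabilities, and it does not involve $D_{>t}$.

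Hence $X_{0:t}$ and $D_{>t}$ are independent given $G_t$, and also given $(G_{t-1},O_t,U_t)$. Since $A_t$ is a function of $D$ and the labels,
$$\ell_t=I(X_t;U_t\mid G_{t-1},O_t).$$

**Information about future layers.** Let $\Gamma_t$ be the law of $D_t$ given $G_{t-1}$. It is unchanged by also conditioning on $X_{t-1}$. Put $k_t=\mathrm{KL}(\Gamma_t\|\nu^{\otimes N})$.

Let $J_t$ be the expected relative entropy of $\Sigma(D_{>t}\mid G_t)$ from the original product law. Then $J_0\le\log(1/\delta_0)$. Revealing $D_t$ subtracts $\mathbb Ek_t$ from $J_{t-1}$, by the chain rule. Revealing $I_t$ next changes nothing, by conditional independence. Revealing $A_t$ adds at most $\log|\mathcal A|$. As $J_L=0$,
$$\sum_t\mathbb Ek_t\le\Lambda.\tag{5}$$

**Probability of killing.** For a given time and action, put $m_x(y)=M^{-1}\sum_jw_t(x,A_{t-1},x^j)$. This function lies in $[0,B]$ and has $\nu$-mean 1. The normalizer is $S=N^{-1}\sum_im_x(y_t^i)$.

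Under a fixed action sequence and unconditioned $D$, the layer $D_t$ is independent of $X_{t-1}$. Since $\phi(1/2)>1/8$, (F3) bounds the probability of killing at step $t$ by $e^{-1/(8\tau)}$.

By the factorization above, $\Sigma$ is at most $\delta_0^{-1}$ times the sum of these laws over action sequences. The total killing probability therefore satisfies
$$p\le\delta_0^{-1}\sum_{t=1}^L|\mathcal A|^{t-1}e^{-1/(8\tau)}\le e^{\Lambda-1/(8\tau)}\le e^{-1/(16\tau)}\le512\tau^2.\tag{6}$$

**Normalization error.** Histories that are already killed contribute nothing to $e_t$ or $\ell_t$. Fix a surviving $G_{t-1}$, and put $\chi=\chi(x,D_t)=\mathbf 1\{S\ge1/2\}/S\in[0,2]$.

We have $S(\chi-1)^2\le4\phi(S)$. For $S\ge1/2$ this follows from (F1), and for $S<1/2$ it follows from $\phi(S)>1/8$. Thus (F3) and (F4) give, for every $x$,
$$\mathbb E_{\Gamma_t}\big[S(\chi-1)^2\big]\le\zeta_t\triangleq8\tau(k_t+\log3).\tag{7}$$

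**Bound on $\ell_t$.** If $O_t=\dagger$, then $X_t$ is constant. If $O_t=y$, then $X_t$ is drawn from $y$ with weights that depend only on $(X_{t-1},A_{t-1})$. By data processing, on surviving outcomes it suffices to bound the information that $U_t$ gives about $X_{t-1}$.

Let $b$ be the law of $X_{t-1}$ given $G_{t-1}$. Given $D_t$, the joint law of $X_{t-1}$ and the event $I_t=i$ is
$$\alpha_i=\chi\beta_i,\qquad\beta_i(dx)=b(dx)\,m_x(y_t^i)/N.$$
The posterior of $X_{t-1}$ given $U_t$ is $\bar\alpha_i$, whereas $\bar\beta_i$ depends on $U_t$ only through $O_t$. Conditional mutual information is at most the expected relative entropy from any such reference. By (F2), (F1) and (7), the contribution to $\ell_t$ is at most
$$\mathbb E_{\Gamma_t}\sum_i|\alpha_i|\,\mathrm{KL}(\bar\alpha_i\|\bar\beta_i)\le\mathbb E_{\Gamma_t}\int S\phi(\chi)\,b(dx)\le\zeta_t.$$

**Bound on $e_t$.** Fix also $X_{t-1}=x$. Draw $D_t\sim\Gamma_t$, and let $Y$ be one of its $N$ lineups chosen uniformly. Let $s$ be the density of $Y$ relative to $\nu$, and put $\bar\chi(y)=\mathbb E[\chi\mid Y=y]$. Convexity and (F4) give $\int\phi(s)\,d\nu\le k_t/N$.

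The surviving part of the law of $(X_t,O_t)$ has density $s(y)\bar\chi(y)$ relative to $\mathcal K_t$. Let $q$ be the remaining mass. The relative entropy in the definition of $e_t$ equals
$$\int m_x\,s\bar\chi\log(s\bar\chi)\,d\nu+(1-q)\log\frac1{1-\tau}+q\log\frac q\tau\le\int m_x\,\phi(s\bar\chi)\,d\nu+2\tau+\frac q\tau.$$

For $v\in[0,2]$, we have
$$\phi(sv)=v\phi(s)+s\phi(v)+(s-1)(v-1)\le6\phi(s)+2s(v-1)^2.$$
Indeed, if $s\ge1/2$, then $(s-1)^2\le4s\phi(s)$, so the cross term is at most $\phi(s)+s(v-1)^2$. If $s<1/2$, it is at most $1-s\le2(1-s)^2\le4\phi(s)$.

Using $m_x\le B$, conditional Jensen and (7),
$$\int m_x\,\phi(s\bar\chi)\,d\nu\le6\tau k_t+2\,\mathbb E\big[m_x(Y)(\chi-1)^2\big]\le6\tau k_t+2\zeta_t.$$

**Combining the bounds.** The expectations of $q$ sum over time to $p$. By (5), (6) and $L\le\Lambda/\log2$,
$$\sum_t(e_t+\ell_t)\le\sum_t\mathbb E[6\tau k_t+3\zeta_t+2\tau]+p/\tau=O(\tau\Lambda).$$
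Removing the killing changes the two returns by at most $pV_{\max}$ and $L\tau V_{\max}$. Lemma 1 therefore gives an absolute constant $C_0$ such that
$$\big|\mathbb E[\hat V^{\pi_D}\mid\mathcal E]-V_M^\kappa\big|\le\Delta\triangleq C_0V_{\max}\sqrt{\tau\Lambda}.\tag{8}$$

First let $\pi_D$ be optimal among the finitely many table policies that start with $a$. Since $V_M^\kappa\le Q^*_{M,0}(b_0,a)$, the event $\{\hat Q_0^*(b_0,a)>Q^*_{M,0}(b_0,a)+\Delta\}$ would contradict (8) if its probability were at least $\delta_0$.

Next let $\pi_D$ apply to the visited lineups a deterministic policy of $\mathbf P_M$ that is optimal among those starting with $a$. We can choose the version of $\kappa$ that selects actions by this same policy, so $V_M^\kappa=Q^*_{M,0}(b_0,a)$. Then (8) shows that $\{\hat Q_0^*(b_0,a)<Q^*_{M,0}(b_0,a)-\Delta\}$ also has probability below $\delta_0$.

A union bound over the $2|\mathcal A|$ events completes the proof. ∎

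### A.4 Theorem 1

The probability bound follows from Lemmas 2 and 3. Integrating it over $\delta$ bounds the expected error by
$$CV_{\max}\big(\sqrt{BL\log|\mathcal A|/N}+\varepsilon_M\big).$$
Take $N$ and $M$ to be large constant multiples of $BL\log|\mathcal A|/\varepsilon^2$ and $B^2L\log|\mathcal A|/\varepsilon^2$, rounded up. ∎

### A.5 Corollary 1

We may assume $B\eta\le1/8$, since otherwise the bound is trivial. Put $\mu=p_0(dz)\rho_z(dx')$ and $\tilde\mu=p_0(dz)\tilde\rho_z(dx')$. Fix $t,x,a$, and write $w=w_t(x,a,\cdot)$ and $s=\int w\,d\tilde\mu$. By (F2),
$$\mathrm{KL}(w\mu\,\|\,w\tilde\mu/s)+(s-1-\log s)=\int w\,\phi(d\mu/d\tilde\mu)\,d\tilde\mu\le B\eta.$$
In particular, $s\ge1/2$.

The kernels $w\tilde\mu/s$ thus define a POMDP $\tilde{\mathbf P}$ that is $2B$-dominated by the state marginal of $\tilde\mu$ and has inverse model $\tilde\rho$. By the chain rule and Pinsker's inequality, the values of any policy in $\mathbf P$ and $\tilde{\mathbf P}$ differ by at most $V_{\max}\sqrt{BL\eta/2}$. The factor $s$ cancels in (1), so Theorem 1 applied to $\tilde{\mathbf P}$ gives the bound.

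For sharpness, take an uninformative sensor and five states. The proposal gives mass $1/B$ to *run*, mass $1/(2BL)$ to each of *win* and *lose*, and splits the rest equally between the absorbing states *won* and *lost*. The task starts at *run*, and leaves it for each of *win* and *lose* with probability $1/(2L)$ per step. These lead to *won* and *lost* respectively. The only reward is 1 at time $L$, in *win* or *won*. For $B\ge4$ this task is $B$-dominated.

Let $\tilde\rho$ multiply the masses of *win* and *lose* by $1+\gamma$ and $1-\gamma$, where $0<\gamma\le1/2$. Then $\eta=-\log(1-\gamma^2)/(2BL)\le\gamma^2/(BL)$. The value of $\tilde{\mathbf P}$ exceeds that of $\mathbf P$ by
$$\tfrac\gamma2\big(1-(1-1/L)^L\big)\ge0.3\sqrt{BL\eta}.$$
By Theorem 1, the table value converges in probability to the value of $\tilde{\mathbf P}$. ∎

### A.6 Theorem 2

Put $K=\lfloor B/2\rfloor-1$, so that $K\ge\max(8,B/3)$, and let $\mathcal A=\{\pm1\}$. Write a state as $x=(z,v)$. Its *mode* in $\{0,1,2,3\}$ is the quarter of $[0,1)$ containing $v$. Let $m(z)\in\{1,\dots,K\}$ index which of $K$ equal intervals contains $z$.

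We use two kinds of transitions.

- To *move to mode $\theta$* means $w=4$ on that mode and $w=0$ elsewhere.
- To do so *favoring* a set $E$ that occupies a $1/K$ fraction of the mode means $w=2(1+K\mathbf 1_E)$ on that mode and $w=0$ elsewhere.

Both are probability densities bounded by $B$. Every task below has $V_{\max}=1$.

**Random colorings.** Fix a finite color distribution with rational probabilities. A *$z$-coloring* assigns colors to the cells of a fine grid in $z$, in exactly these proportions and in uniformly random order. An *$x$-coloring* does the same along $v$, independently for each grid column and each mode.

As the mesh tends to zero, the colors of finitely many distinct points converge in total variation to i.i.d. colors. In the tasks below, $\hat V^*$ depends only on the colors of table points, and $V^*$ does not depend on the coloring. By Fubini's theorem and dominated convergence, the hypothesis $\mathbb E|\hat V^*-V^*|\le\varepsilon$ therefore also holds when the table's points receive i.i.d. colors. Colorings for different times are independent.

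We use Khintchine's inequality (Szarek 1976), followed by Cauchy–Schwarz. For independent symmetric variables $Y_x$ and any random index set $F$,
$$\mathbb E\Big|\sum_xY_x\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_xY_x^2\Big)^{1/2}\ge\frac1{\sqrt2}\,\mathbb E\sum_{x\in F}\frac{|Y_x|}{\sqrt{|F|}}.\tag{9}$$

**Most layers are regular.** Call a table *complete* if every layer contains every mode. The task that always moves to mode $\theta$ and pays 1 at time $L$ has table value 0 if some layer lacks that mode. So the table is complete with probability at least $1-4\varepsilon$. On a complete table, none of our tasks ends early.

Let $\lambda_t$ be $\mu_t$ conditioned on mode 1, and use the same symbol for its marginals. Let $\hat z_t(i)$ maximize $\lambda_t(z,i)$ over $z$, with an arbitrary choice for unused labels. Call $z$ *light* if $\lambda_t(z)\le1/K$. Call layer $t$ *regular* if each of
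$$\lambda_t(z\text{ is not light}),\qquad\sum_k|\lambda_t(m=k)-1/K|,\qquad\lambda_t(z\ne\hat z_t(i))\tag{10}$$
is at most $1/8$.

To bound these quantities, consider tasks that always move to mode 1 and pay only at time $t$. Expectations in the following three items are restricted to complete tables.

1. Pay $(1+\sigma(z))/2$, where $\sigma$ is a $z$-coloring with uniform signs. The error is $\frac12|\sum_z\lambda_t(z)\sigma(z)|$. By (9), $\mathbb E(\sum_z\lambda_t(z)^2)^{1/2}\le2\sqrt2\,\varepsilon$. At most $K$ points are not light, so the first quantity has expectation at most $2\sqrt{2K}\,\varepsilon$.
2. Pay $(1+\sigma_{m(z)})/2$, with independent uniform signs $\sigma_1,\dots,\sigma_K$. The error is $\frac12|\sum_k(\lambda_t(m=k)-1/K)\sigma_k|$. By (9), the second quantity has expectation at most $2\sqrt{2K}\,\varepsilon$.
3. Pay $\mathbf 1\{a=\sigma(z)\}$. Then $V^*=1$ and $\hat V^*=\frac12+\frac12\sum_i|\sum_z\lambda_t(z,i)\sigma(z)|$. Let $q$ be the third quantity. The mean of the last sum over colors is at most $\sum_i(\lambda_t(i)\max_z\lambda_t(z,i))^{1/2}\le\sqrt{1-q}\le1-q/2$. Hence $\mathbb Eq\le4\varepsilon$.

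Group the layers into $\lfloor L/2\rfloor\ge L/3$ *blocks* $(t,t+1)$ with $t$ odd. A block is regular if both its layers are. If $c$ is small enough, Markov's inequality shows that with probability at least $1/2$, the table is complete and at least half of the blocks are regular.

Let $M_0>0$ be a threshold chosen below. Call a regular block $(t,t+1)$ *thin* if the labels with at most $M_0$ entries in $\lambda_t$ carry at least half of $\lambda_t$. Otherwise call it *narrow*. Either with probability at least $1/4$ there are at least $L/12$ narrow blocks, or the same holds for thin blocks.

In both cases we use a color $g$ that equals 1 with probability $1/K$ and is 0 otherwise. Moving to mode 1 favoring $\{g=1\}$ gives the law
$$\lambda_t^g=(1+Kg)\lambda_t/S,\qquad S=1+K\lambda_t(g=1).$$
Let $\mathbb E'$ denote expectation given the colors of one point of mass at most $1/K$, where these colors place the point in a random set $F$. Then $\mathbb E'S\le3$. Since $(s,j)\mapsto s^{-1}j^{-1/2}$ is convex,
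$$\mathbb E'\big[S^{-1}|F|^{-1/2}\big]\ge\tfrac13(\mathbb E'|F|)^{-1/2}.\tag{11}$$

**Narrow blocks: a fair lottery.** Use $z$-colorings $(g_t,\xi_t)$ with independent components. Here $\xi_t$ equals each of $\pm1$ with probability $1/(2L)$, and is 0 otherwise. The task starts in mode 3 and has the following transitions.

- Modes 0 and 2 move to themselves.
- A mode-1 state at time $t\ge1$ with $\xi_t(z)\ne0$ moves to mode $1+\xi_t(z)$.
- From any other state at time $t$, action $-1$ moves to mode 3. Action $+1$ buys ticket $t+1$: it moves to mode 1 favoring $\{g_{t+1}=1\}$.

The reward at time $L$ is 1 in mode 2, is 0 in mode 0, and is $1/2$ otherwise. Every ticket is fair, so $V^*=1/2$.

In the table, ticket $t$ has bias $d_t=\sum_z\lambda_t^g(z)\xi_t(z)$. It ends the lottery with probability $\sum_z\lambda_t^g(z)|\xi_t(z)|$, whose mean over colors is $1/L$. The planner may buy exactly the tickets with $d_t>0$. Colors at different times are independent, $d_t$ is symmetric, and $(1-1/L)^{L-1}\ge1/e$. Hence, for a fixed complete table,
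$$\mathbb E\hat V^*-\tfrac12\ge\frac1{4e}\sum_{t<L}\mathbb E|d_t|.$$

Let $(t,t+1)$ be narrow. At most $n/M_0$ labels have more than $M_0$ entries. Let $H$ be the set of light values among their decodings $\hat z_t(i)$. Then $|H|\le n/M_0$, and (10) gives $\lambda_t(H)\ge1/4$.

Apply (9), given $g_t$, with $F=\{z\in H:g_t(z)=1,\ \xi_t(z)\ne0\}$. Each point of $H$ lies in $F$ independently with probability $1/(KL)$. By (11),
$$\mathbb E|d_t|\ge\frac1{\sqrt2}\sum_{z\in H}\frac{(1+K)\lambda_t(z)}{3KL\sqrt{1+|H|/(KL)}}\ge\frac{1}{12\sqrt2\,L}\Big(1+\frac n{M_0KL}\Big)^{-1/2}.$$
The narrow case thus implies, for an absolute $c_1>0$,
$$\varepsilon\ge c_1\Big(1+\frac n{M_0KL}\Big)^{-1/2}.\tag{12}$$

**Thin blocks: a hidden bit.** Use $x$-colorings $(g_t,h_t)$ with independent components, where $h_t$ is uniform on $\{1,\dots,K\}$. The initial mode $\theta$ is uniform on $\{0,1\}$, and every move preserves it. In each block $(t,t+1)$, the move into time $t$ favors $\{g_t=1\}$, and the move from $x_t$ favors $\{m=h_t(x_t)\}$. At time $L$, the agent earns 1 for guessing $\theta$.

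The colors have their exact proportions along $v$ for each $z$ and mode. So in $\mathbf P$, the pair $(z_t,h_t(x_t))$ is uniform whatever $\theta$ is. The observations are therefore independent of $\theta$, and $V^*=1/2$.

Fix a complete table and a thin block $(t,t+1)$. Put $\hat m=m(\hat z_{t+1}(i_{t+1}))$, and let $P_\theta$ be the law of $(i_t,\hat m)$ in $\hat{\mathbf P}$ given $\theta$. Then
$$P_1(i,k)=\sum_x\lambda_t^g(x,i)\,W(k\mid h_t(x)),$$
$$W(k\mid l)=\frac{\lambda_{t+1}(\hat m=k)+K\lambda_{t+1}(\hat m=k,\,m=l)}{1+K\lambda_{t+1}(m=l)}.$$
By (10), the values $k$ with $\lambda_{t+1}(m=k)>2/K$ have total mass at most $1/8$, and $\lambda_{t+1}(\hat m=m)\ge7/8$. Hence $K^{-1}\sum_kW(k\mid k)\ge\frac13\cdot\frac34=\frac14$. For independent uniform $h,h'$, it follows that
$$\mathbb E|W(h\mid h)-W(h\mid h')|\ge\tfrac14-\tfrac1K\ge\tfrac18.\tag{13}$$

Let $P_1'$ be obtained by redrawing $h_t$ as $h'_t$ on the mode-1 points. Since $P_0$ does not depend on those colors, the triangle inequality gives
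$$\mathbb E\,\mathrm{TV}(P_1,P_0)\ge\tfrac14\,\mathbb E\|P_1-P_1'\|_1.$$

Given $g_t$, each difference $(P_1-P_1')(i,k)$ is a sum of independent symmetric terms indexed by $x$. Apply (9) to it with
$$F_{ik}=\{x:\lambda_t(x,i)>0,\ g_t(x)=1,\ h_t(x)=k\}.$$
In the resulting sum, keep only entries $(x,i)$ whose $z$ is light and whose label has at most $M_0$ entries. These have mass at least $3/8$. Given the colors $(g_t,h_t,h'_t)$ of such an $x\in F_{ik}$, we have $\mathbb E'|F_{ik}|\le1+M_0/K^2$.

Sum over $i$ and $k$, using (11), (13) and $(1+K)\mathbb P(g=1)\ge1$. This gives
$$\mathbb E\,\mathrm{TV}(P_1,P_0)\ge\frac14\cdot\frac1{\sqrt2}\cdot\frac38\cdot\frac18\cdot\frac13\,\Big(1+\frac{M_0}{K^2}\Big)^{-1/2}.\tag{14}$$

Suppose there are $r\ge L/12$ thin blocks, with total variation distances $\delta_1,\dots,\delta_r$. Put $T=\sum_s\delta_s/\sqrt r$. Given $\theta$ and the colors, the blocks are independent. We claim that the two product laws are at total variation distance at least $\min(1,T)/(4\sqrt e)$. An inequality of this form is due to Kontorovich (2025), and we include a short proof.

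Let $f_s$ be the indicator of a set on which $P_1-P_0$ equals $\delta_s$, minus its mean under $P_0$. Put $\gamma=\min(r^{-1/2},1/\sum_s\delta_s)$ and $\Phi=\prod_s(1+\mathrm i\gamma f_s)$. Then $|\Phi|\le\sqrt e$, and its mean under $\theta=0$ is 1. Its mean under $\theta=1$ is $\prod_s(1+\mathrm i\gamma\delta_s)$. This has modulus at least 1 and argument between $\frac\pi4\min(1,T)$ and 1. Its imaginary part is thus at least $\frac12\min(1,T)$, which proves the claim.

The $\delta_s$ are independent over the colors and lie in $[0,1]$, so $\operatorname{Var}T\le\mathbb ET$. Use $\min(1,T)\ge uT-u^2T^2/4$ with $u=\min(1,1/\mathbb ET)$. This gives
$$\mathbb E\min(1,T)\ge\tfrac12\min(1,\mathbb ET).$$
The planner's advantage over $1/2$ is at least half the distance between the product laws. By (14), the thin case therefore implies, for an absolute $c_2>0$,
$$\varepsilon\ge c_2\min\Big\{1,\sqrt{L/(1+M_0/K^2)}\Big\}.\tag{15}$$

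**Combining the bounds.** Take $c$ small enough that $\varepsilon\le\min(c_1,c_2)/2$, and choose
$$M_0=K^2\Big(\frac{c_2^2L}{2\varepsilon^2}-1\Big)\ge\frac{c_2^2K^2L}{4\varepsilon^2}.$$
The right side of (15) is then $\min(c_2,\sqrt2\,\varepsilon)>\varepsilon$, so the thin case is impossible. Hence (12) holds, and
$$n\ge M_0KL\Big(\frac{c_1^2}{\varepsilon^2}-1\Big)\ge\frac{3c_1^2c_2^2}{16}\cdot\frac{K^3L^2}{\varepsilon^4}.$$
Since $K\ge B/3$, the theorem follows. ∎

### A.7 Theorem 3

For a fixed table $D$, let $\pi_D$ be the policy of $\mathbf P_M$ that applies (3) to the observed lineups and acts greedily for $\hat Q^*$. The agent is $\pi_D^\circ$. By (2), $\bar b_t$ is the exact posterior in $\mathbf P_M$.

Put $\Delta_t=\max_a|\hat Q_t^*(\bar b_t,a)-Q_{M,t}^*(\bar b_t,a)|$, and note that $\Delta_L=0$. Telescoping the Bellman equation in $\mathbf P_M$ gives
$$V_M^*-\mathbb EV_M^{\pi_D}\le2\sum_{t<L}\mathbb E\Delta_t.$$

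The belief $\bar b_t$ depends on $D$ only through past actions. The joint law of $(D,\bar b_t)$ is therefore at most the sum of its laws under the $|\mathcal A|^t$ fixed action sequences. Under each of these, $D$ and $\bar b_t$ are independent.

Apply Lemma 3 to the remaining horizon, with failure probability $\delta|\mathcal A|^{-L}$. For every $\delta\in(0,1)$, this gives
$$\mathbb P\Big(\Delta_t>CV_{\max}\sqrt{B\,(2L\log|\mathcal A|+\log(1/\delta))/N}\Big)\le\delta.$$
Integration yields $\mathbb E\Delta_t=O\big(V_{\max}\sqrt{BL\log|\mathcal A|/N}\big)$.

By Lemma 2, $V_M^*\ge V^*$ and $V^{\pi_D^\circ}\ge V_M^{\pi_D}-2V_{\max}\varepsilon_M$. This proves the first claim. For exact beliefs, run the same telescoping argument in $\mathbf P$, with Theorem 1 in place of Lemma 3. ∎
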